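# $\mathcal O(D)$ Latent Dimension Suffices for Universal Approximation with Attention: One Layer for Bounded Set Size, Two for All Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-decomposable networks such as DeepSets need a latent dimension linear in the set size $N$ to approximate all continuous permutation-invariant functions. Known ways around this barrier let the latent dimension or the depth grow with the accuracy. We show that softmax self-attention removes the dependence on both size and accuracy, and we determine how many layers this takes. Elements lie in $[0,1]^D$, there are no positional encodings, and error is measured uniformly. Weights are unrestricted real numbers, and the element-wise networks may have any size. For every $N$, one attention layer of latent dimension $\mathcal O(D)$, followed by mean pooling, approximates every continuous permutation-invariant function of $N$ elements. With two layers, a single network of latent dimension $\mathcal O(D)$ approximates any given Wasserstein-continuous function on sets of all sizes at once. The order $D$ is optimal. The second layer is necessary: for one Wasserstein-Lipschitz target, one-layer networks need latent dimension $\Om(\log(1/\varepsilon))$ to reach accuracy $\varepsilon$ on all sizes. The upper bounds combine Kolmogorov projections with a rounding scheme that certifies its own success. The lower bound is a topological analogue of a multiparty communication bound.

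## 1. Introduction

A network on sets exchanges information between elements through vectors of a fixed length, its *latent dimension*. DeepSets (Zaheer et al., 2017) uses one such vector, the mean of the encoded elements. For universal approximation on sets of $N$ elements, this vector must have at least $N$ coordinates (Wagstaff et al., 2022).

Zhou, Liang & Chen (2026) reduced the dependence on $N$ to $\log N$ for targets that are Lipschitz in the Wasserstein distance. Their latent dimension grows as a power of $1/\varepsilon$, with an exponent that increases with $D$. They asked whether a logarithmic bound holds inside self-attention layers, and whether the error can be controlled over all set sizes at once.

Existing uniform approximation theorems for attention let either the latent dimension or the number of layers grow (Table 1). This leads to the question: *can both be fixed once and for all, and if so, how many layers are needed?*

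In this paper, we answer both parts for real-valued targets, in the usual model with exact arithmetic and arbitrary continuous element-wise maps. Our contributions are as follows.

▷ One attention layer of latent dimension $\mathcal O(D)$ is universal for every set size $N$. No stability assumption is needed. The weights depend on $N$ and $\varepsilon$, but the latent dimension does not.

▷ Two attention layers of latent dimension $\mathcal O(D)$ are universal on the space of all probability measures. The weights are then independent of $N$ as well.

▷ One layer cannot do this at any fixed latent dimension, even if softmax is replaced by an arbitrary continuous pairwise kernel.

*Table 1.* Latent dimension for uniform approximation to accuracy $\varepsilon$.

| Study | Attention layers | Set sizes | Latent dimension | Targets |
|---|---|---|---|---|
| Amir et al. (2023); Syed et al. (2026) | 0 | $N$ | $\Theta(ND)$ | continuous |
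| Zhou et al. (2026) | 0 | $N$ | $C_D\,\varepsilon^{-\mathcal O(D^2)}\log N$ | $W_1$-Lipschitz |
| Alberti et al. (2023) | 1 | $N$ | of order $\binom{N+D}{D}$ | continuous |
| Furuya et al. (2024) | depends on target and $\varepsilon$ | all | $\mathcal O(D)$ | continuous |
| **Theorem 1(a)** | **1** | $\le N$ | $\Theta(D)$ | continuous |
| **Theorem 1(b)** | **2** | **all** | $\Theta(D)$ | continuous |
| **Theorem 2** | **1** | **all** | $\Omega(\log(1/\varepsilon))$ | one $W_1$-Lipschitz target |

## 2. Related Work

### 2.1. Universality of Attention

**Fixed length.** Yun et al. (2020) proved universality in $L^p$ for $p<\infty$, and Kajitsuka & Sato (2024) showed that one layer suffices there. Such arguments quantize the input and discard a small neighborhood of the cell boundaries. In the uniform norm, these boundaries are the main difficulty. Alberti et al. (2023) avoid them by pooling power sums. Jiao et al. (2025) use the Kolmogorov–Arnold theorem to approximate maps on sequences of a fixed length.

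**Arbitrary length.** The closest result is due to Furuya et al. (2024). They approximate continuous maps of a measure and a token, a more general output than ours, with embedding dimension independent of the accuracy. Their Stone–Weierstrass argument evaluates moments one after another, so the depth is unbounded. Evaluating the moments in parallel makes the width unbounded instead (Furuya et al., 2026).

### 2.2. Lower Bounds on Latent Dimension

Wagstaff et al. (2022) and Syed et al. (2026) prove lower bounds for DeepSets and Janossy pooling with continuous encoders. These do not cover an attention layer followed by an element-wise nonlinearity and pooling, and Theorem 1 shows that they cannot. The familiar lower bounds for attention restrict either the precision (Sanford et al., 2023) or the size of the feed-forward network (Kozachinskiy, 2024). Theorem 2 restricts neither.

## 3. Problem Setup and Theoretical Background

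### 3.1. Measure-Theoretic Representation

Let $\mathcal K=[0,1]^D$. Let $\mathcal P(\mathcal K)$ be the space of probability measures on $\mathcal K$, which is compact in the Wasserstein-1 metric $W_1$. A multiset $\{x_1,\dots,x_n\}$ is identified with $\frac1n\sum_a\delta_{x_a}$. The measures of this form with $n\le N$ make up a compact set $\mathcal P_{\le N}(\mathcal K)$. A continuous permutation-invariant function on $\mathcal K^N$ is a continuous function of the empirical measure, and it extends to $\mathcal P_{\le N}(\mathcal K)$ by Tietze's theorem.

Empirical measures are dense in $\mathcal P(\mathcal K)$. For continuous models and targets, a uniform error bound over all set sizes is therefore the same as a uniform bound over $\mathcal P(\mathcal K)$.

### 3.2. Architectures

An *attention network* with $L$ layers and latent dimension $m$ acts on an input $\mu$ by
$$
z_0(x)=\phi_0(x),\qquad z_\ell(x)=\phi_\ell\big(z_{\ell-1}(x)+O_\ell\,\mathrm{Att}_\ell(x)\big),\qquad h(\mu)=\rho\Big(\int z_L\,d\mu\Big).
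$$
All states lie in $\mathbb R^m$, $O_\ell$ is a matrix, and the maps $\phi_\ell,\rho$ are continuous. With $z=z_{\ell-1}$, each of the $m$ coordinates of $\mathrm{Att}_\ell(x)$ is a *head*
$$
\frac{\int e^{z(x)^\top A z(x')}\,v^\top z(x')\,d\mu(x')}{\int e^{z(x)^\top A z(x')}\,d\mu(x')},
$$
with its own matrix $A$ and vector $v$. Vector-valued heads arise when several coordinates share $A$. The case $L=0$ is DeepSets. All states are jointly continuous in $(x,\mu)$ and hence bounded. Thus $\phi_\ell$ and $\rho$ can be replaced by MLPs at an arbitrarily small cost in error.

A *feature* is a continuous real function of $x$ and of the head outputs that $x$ received in the previous layer. Our constructions only use heads with score $q(x)k(x')$ and value $v(x')$, where $q,k,v$ are features. A layer of $H$ such heads fits in dimension $D+4H$. Indeed, the preceding map $\phi$ writes down $x$, the $3H$ features, and $H$ zeros to which the outputs are added.

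The lower bound covers a larger class. A *pairwise network* of dimension $m$ has the form
$$
h(\mu)=\rho\left(\int\psi\Big(x,\int\kappa(x,x')\,d\mu(x')\Big)\,d\mu(x)\right),\tag{1}
$$
where $\rho,\psi,\kappa$ are continuous and $\psi,\kappa$ take values in $\mathbb R^m$. A one-layer attention network of latent dimension $m$ is a pairwise network of dimension $2m$, with one coordinate of $\kappa$ for each numerator and each denominator.

## 4. Main Results

### 4.1. The Number of Layers Needed at Bounded Width

**Theorem 1 (Bounded Width Sufficiency).** *There is an absolute constant $C$ such that the following hold for all $D\ge1$ and $\varepsilon>0$.*

*(a) For every $N$ and every continuous $F:\mathcal P_{\le N}(\mathcal K)\to\mathbb R$, some one-layer attention network with $m\le CD$ satisfies $|h-F|\le\varepsilon$ on $\mathcal P_{\le N}(\mathcal K)$.*

*(b) For every continuous $F:\mathcal P(\mathcal K)\to\mathbb R$, some two-layer attention network with $m\le CD$ satisfies $|h-F|\le\varepsilon$ on $\mathcal P(\mathcal K)$.*

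*In both cases every score matrix has rank at most one, and only two numbers are pooled at the end.*

**Theorem 2 (One Layer Does Not Serve All Sizes).** *There is an absolute constant $C$ such that, for every $D\ge1$, some 1-Lipschitz $F:(\mathcal P(\mathcal K),W_1)\to\mathbb R$ satisfies*
$$
\sup_{\mu\in\mathcal P(\mathcal K)}|h(\mu)-F(\mu)|\ge2^{-Cm}
$$
*for every $m\ge1$ and every pairwise network $h$ of dimension $m$.*

These theorems have three consequences.

First, the number of layers is optimal. Suppose that the latent dimension may depend only on $D$. If the weights may depend on the set size, the least universal depth is exactly one, because DeepSets needs $m\ge N$ (Wagstaff et al., 2022, applied on an edge of $\mathcal K$). If one network must serve all sizes, the least universal depth is exactly two.

Second, the order of the latent dimension is optimal at every depth. If $m<D$, the Borsuk–Ulam theorem gives antipodal points $x,x'$ on the sphere inscribed in $\mathcal K$ with $\phi_0(x)=\phi_0(x')$. For $N\ge2$, the network cannot distinguish $N$ copies of $x$ from a multiset split as evenly as possible between $x$ and $x'$. The 1-Lipschitz target $\frac12\iint\|y-y'\|\,d\mu(y)\,d\mu(y')$ differs by at least $2/9$ on these two inputs.

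Third, expressivity at each size does not imply expressivity across sizes. One-layer networks of latent dimension $\mathcal O(D)$ fit the target of Theorem 2 arbitrarily well up to any prescribed size. Yet each of them has worst-case error at least $2^{-\mathcal O(D)}$ at every sufficiently large size.

**Proof Sketch.** The proof of Theorem 1 has four stages.

1. *Kolmogorov projections (Sec. 4.2).* We replace $\mu$ by $14D$ measures on an interval, any $2D+1$ of which determine $\mu$.
2. *Prefix sums (Sec. 4.3).* Seven heads undo the softmax normalization and integrate a feature up to a threshold.
3. *Certified rounding (Sec. 4.4).* Each element rounds the projected measures at its own thresholds and reads each result as one integer. It detects when a reading is unreliable. Some element always obtains $2D+1$ reliable readings.
4. *Uniform approximation (Sec. 4.5).* The successful elements evaluate $F$, and pooling averages their answers.

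Theorem 2 is treated in Sec. 4.6.

### 4.2. Kolmogorov Projections

Put $J=14D$, and let $\mathcal I$ be the family of subsets of $[J]=\{1,\dots,J\}$ of size $2D+1$.

**Lemma 4.1 (Redundant Projections).** *There are continuous maps $\pi_1,\dots,\pi_J:\mathcal K\to[0,1]$ with the following properties.*

*(a) For each $I\in\mathcal I$, the pushforwards $(\pi_j)_\#\mu$, $j\in I$, determine $\mu\in\mathcal P(\mathcal K)$.*

*(b) For a finite set $X\subset\mathcal K$, call $(x,j)\in X\times[J]$ a collision if $\pi_j(x)=\pi_j(x')$ for some other $x'\in X$. There are at most $4D|X|$ collisions.*

This is a form of the superposition theorem of Kolmogorov (1957). The proof in Appendix A uses the category argument of Kahane (1975) and the dual formulation by measures studied by Sternfeld (1985).

### 4.3. Prefix Sums

Softmax returns averages, whereas we need sums. The usual remedy is a distinguished reference token (Weiss et al., 2021), which an arbitrary set does not contain.

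**Lemma 4.2 (Prefix Sums).** *Let $s,v$ be features with $v\ge0$, let $t:\mathcal K\to\mathbb R$ be continuous, and let $\eta>0$. From seven heads, each element $x$ can compute a number $P$ with*
$$
\int_{s\le t(x)-\eta}v\,d\mu-\eta\ \le\ P\ \le\ \int_{s\le t(x)+\eta}v\,d\mu+\eta
$$
*for every $\mu$. The number $P$ depends on $x$ only through $t(x)$.*

Here and below, "compute" means by a continuous element-wise map.

*Proof Sketch.* The rank-one scores $-e^{\pm\beta(s-t)}$ select the two sides of the threshold. Comparing two moments on each side with the global moments recovers the missing normalizer. The complete proof is in Appendix B.

### 4.4. Certified Rounding

Write $s(y)=\operatorname{dist}(y,2\mathbb Z)\in[0,1]$. For $t\in[\frac19,\frac89]$, let $R_t(y)$ be the even integer nearest to $y$ if $s(y)\le t$, and the nearest odd integer otherwise. Then $R_t(y)\in\{\lfloor y\rfloor,\lceil y\rceil\}$. A continuous network cannot always perform this rounding, but it can certify when it has done so.

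**Lemma 4.3 (Certified Rounding).** *Let $y,u,c_0,c_1,\dots$ be nonnegative features such that every $c_k$ vanishes where $u$ does. Let $t:\mathcal K\to[\frac19,\frac89]$ be continuous and $0<\gamma\le\frac19$. From 28 heads, each element $x$ can compute numbers $a$ and $\omega\ge0$ with the following property. Suppose that the restriction of the measure $s(y)_\#(u\mu)$ to $(0,1)$ is supported on a finite set $T$, and that all its atoms have mass at least $\frac12$. Then:*

*(i) if $\operatorname{dist}(t(x),T)\ge\gamma$, then $\omega>0$;*

*(ii) if $\omega>0$, then $\big|a-\int c_{R_{t(x)}(y(x'))}(x')\,d\mu(x')\big|\le\frac1{16}$.*

The proof is in Appendix C. For each projection $j$, we give the element $x$ four thresholds
$$
t_{j,i}(x)=\frac{2i-1+\pi_j(x)}9,\qquad i=1,2,3,4.
$$
The next lemma says that the elements own more thresholds than they can obstruct.

**Lemma 4.4 (An Unblocked Element).** *Let $X\subset\mathcal K$ and $T_1,\dots,T_J\subset[0,1]$ be finite and nonempty, with $|T_j|\le2|X|$. Then*
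$$
\Gamma:=\max_{x\in X}\ \max_{I\in\mathcal I}\ \min_{j\in I}\ \max_{i\le4}\ \operatorname{dist}(t_{j,i}(x),T_j)>0.
$$

*Proof.* Call $(x,j)$ blocked if all four thresholds $t_{j,i}(x)$ lie in $T_j$. For fixed $j$, the thresholds of the pairs that are not collisions are all distinct. At most $|T_j|/4\le|X|/2$ of these pairs are blocked. By Lemma 4.1(b), at most $(7D+4D)|X|$ pairs are blocked in total. Some $x$ therefore has at least $3D\ge2D+1$ unblocked projections. □

When $X$ and the $T_j$ are given by lists of fixed lengths, with repetitions allowed, $\Gamma$ is continuous in the lists. It is thus bounded away from zero on any compact family of lists on which $|T_j|\le2|X|$ holds throughout.

### 4.5. Uniform Approximation Analysis

We now prove Theorem 1. Let $\mathcal M$ be the domain of $F$, and write $\nu_j=(\pi_j)_\#\mu$. By Lemma 4.1(a) and compactness, there is an integer $M$ such that, for all $\mu,\mu'\in\mathcal M$ and $I\in\mathcal I$,
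$$
\max_{j\in I}W_1(\nu_j,\nu_j')\le3/M\quad\Longrightarrow\quad|F(\mu)-F(\mu')|\le\varepsilon.\tag{2}
$$

In each case we will define when an integer, taken from a finite set, *describes* a measure on $[0,1]$. Two measures described by the same integer will be within $3/M$ in $W_1$. Each element will compute numbers $a_{j,i}(x)$ and $\omega_{j,i}(x)\ge0$ such that, for every $\mu\in\mathcal M$:

- **(S)** If $\omega_{j,i}(x)>0$, then $a_{j,i}(x)$ is within $\frac14$ of an integer that describes $\nu_j$.
- **(C)** There are $x\in\operatorname{supp}\mu$ and $I\in\mathcal I$ such that each $j\in I$ has an $i$ with $\omega_{j,i}(x)>0$.

**Step 1: One layer for bounded size.** Let $B=N!+1$. An integer $\sum_{k=0}^Mn_kB^k$, with nonnegative digits summing to $N!$, describes every measure within $1/M$ of $\frac1{N!}\sum_kn_k\delta_{k/M}$.

For an input $x_1,\dots,x_n$ with $n\le N$, let $X=\{x_1,\dots,x_n\}$ as a set, and let $T_j=s(M\pi_j(X))$. Then $|T_j|\le|X|$ on all of $\mathcal K^n$. Lemma 4.4 and compactness give $\gamma\in(0,\frac19]$ with $\Gamma\ge\gamma$ for all inputs.

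For each $(j,i)$, apply Lemma 4.3 with this $\gamma$ and
$$
y=M\pi_j,\qquad u=N,\qquad c_k=N!\,B^k,\qquad t=t_{j,i}.
$$
The measure $s(y)_\#(u\mu)$ is supported on $T_j$ and has atoms of mass at least one. The integral in (ii) is an integer whose digits are $N!$ times the masses of the rounded measure. Rounding moves each point of $\nu_j$ by at most $1/M$, so this integer describes $\nu_j$. Thus (ii) gives (S), and (i) gives (C).

**Step 2: Two layers for all measures.** The masses are now arbitrary real numbers, so we round the masses of finitely many bins. Define
$$
\lambda_b(\xi)=\min\{1,(2-3|M\xi-b|)_+\},\qquad b=0,\dots,M.
$$
These functions sum to one on $[0,1]$, and those of equal parity have disjoint closed supports. Put $K=6M(M+1)$ and $B=K+1$. An integer $\sum_bn_bB^b$ with digits in $\{0,\dots,K\}$ describes $\nu$ if $|n_b-K\int\lambda_b\,d\nu|\le3$ for all $b$. Two such measures are within $2/M+6(M+1)/K=3/M$.

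*The first layer measures the bins.* Fix $j$ and write $p_b=\int\lambda_b\,d\nu_j$. Choose $\eta>0$ with $K^2\eta\sum_bB^b\le\frac18$. For each parity $e\in\{0,1\}$, let $\Lambda_e=\sum_{b\equiv e}\lambda_b\circ\pi_j$. Let $\iota_e:\mathcal K\to[0,M]$ be continuous, with $\iota_e(x)=b$ whenever $b\equiv e$ and $\pi_j(x)\in\operatorname{supp}\lambda_b$.

Apply Lemma 4.2 to the features $\iota_e$ and $\Lambda_e$, with tolerance $\eta/2$, at the two thresholds $\iota_e(x)\pm\frac12$. Let $\tilde p(x)$ be the difference of the results. On all elements with $\pi_j(x)\in\operatorname{supp}\lambda_b$, where $b\equiv e$, it takes one common value $\tilde p_b$, and $|\tilde p_b-p_b|\le\eta$.

*The margin is uniform.* Consider nonempty sets $A_j\subseteq\{0,\dots,M\}$. For $b\in A_j$, take any point $x_{j,b}\in\pi_j^{-1}(\operatorname{supp}\lambda_b)$ and any number $\tau_{j,b}\in[0,1]$. Let $X$ be the set of all these points, and let $T_j=\{\tau_{j,b}:b\in A_j\}$. A number lies in at most two supports, so $|T_j|\le|A_j|\le2|X|$. These lists form finitely many compact families. Hence $\Gamma\ge\gamma$ on all of them, for some $\gamma\in(0,\frac19]$.

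*The second layer rounds the masses.* For each $(j,i)$ and each parity $e$, apply Lemma 4.3 with this $\gamma$, with $t=t_{j,i}$, and with
$$
y=(K\tilde p-1)_+,\qquad u=\frac{\Lambda_e}{\max\{\tilde p,1/K\}},\qquad c_k=k\,B^{\iota_e}u.
$$
Write $y_b=(K\tilde p_b-1)_+\in[0,K]$ and $w_b=p_b/\max\{\tilde p_b,1/K\}$. Then, for every threshold value $t$,
$$
s(y)_\#(u\mu)=\sum_{b\equiv e}w_b\,\delta_{s(y_b)},\qquad\int c_{R_t(y)}\,d\mu=\sum_{b\equiv e}w_b\,R_t(y_b)\,B^b.
$$
If $y_b=0$, then $s(y_b)=0$ and $R_t(y_b)=0$. If $y_b>0$, then $\tilde p_b>1/K$ and $|w_b-1|\le K\eta\le\frac18$. The hypothesis of Lemma 4.3 therefore holds with $T_j=\{s(y_b):p_b>0\}$.

Let $a_{j,i}$ be the sum of the outputs $a$ for the two parities, and let $\omega_{j,i}$ be the product of the outputs $\omega$. If $\omega_{j,i}>0$, then
$$
\Big|a_{j,i}-\sum_bR_t(y_b)B^b\Big|\le\frac18+K^2\eta\sum_bB^b\le\frac14.
$$
Since $|R_t(y_b)-Kp_b|\le3$, this proves (S). For (C), take $A_j=\{b:p_b>0\}$ and $\tau_{j,b}=s(y_b)$, and choose each $x_{j,b}$ in $\operatorname{supp}\mu$. Then $\Gamma\ge\gamma$, and (i) applies.

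**Step 3: The readout.** Fix $I\in\mathcal I$. For each integer vector that describes $(\nu'_j)_{j\in I}$ for some $\mu'\in\mathcal M$, choose one such $\mu'$. Set $g_I=F(\mu')$ on the closed cube of radius $\frac14$ around that vector. These finitely many cubes are disjoint, so $g_I$ extends continuously to $\mathbb R^I$. The last element-wise map outputs
$$
Z_0=\sum_{I\in\mathcal I}\ \sum_{\mathbf i\in[4]^I}\ \prod_{j\in I}\omega_{j,i_j},\qquad
Z_1=\sum_{I\in\mathcal I}\ \sum_{\mathbf i\in[4]^I}g_I\big((a_{j,i_j})_{j\in I}\big)\prod_{j\in I}\omega_{j,i_j}.
$$
By (C), the continuous function $Z_0\ge0$ is positive at a point of $\operatorname{supp}\mu$, so $\int Z_0\,d\mu>0$. By compactness, this integral is bounded away from zero on $\mathcal M$. A continuous decoder can therefore output
$$
h(\mu)=\int Z_1\,d\mu\Big/\int Z_0\,d\mu.
$$
This is a weighted average of values of the functions $g_I$. By (S) and (2), every value with positive weight is within $\varepsilon$ of $F(\mu)$.

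Each layer uses at most $J\cdot4\cdot2\cdot28$ heads, so $m=\mathcal O(D)$. This proves Theorem 1. □

### 4.6. The One-Layer Obstruction

On measures with a fixed finite support, the pooled vector in (1) is a sum of ridge functions of the weights, one for each support point. Such sums are annihilated by mixed differences (Diaconis & Shahshahani, 1984). This alone does not suffice, because the decoder $\rho$ is nonlinear. We need two inputs with exactly the same pooled vector.

For $Y\in[-1,1]^{r\times n}$, let $\mathrm{GIP}(Y)=\sum_{i=1}^n\prod_{j=1}^rY_{ji}$. This is a real version of the generalized inner product, which Babai et al. (1992) used against protocols in which player $j$ sees every row except row $j$.

**Lemma 4.5 (Forced Collision).** *Let $r\ge2$ and $n\ge m2^r$. Let $T=T_1+\dots+T_r$, where $T_j:[-1,1]^{r\times n}\to\mathbb R^m$ is continuous and does not depend on row $j$. Then there are $Y^+,Y^-$ with $\mathrm{GIP}(Y^\pm)=\pm1$ and $T(Y^+)=T(Y^-)$.*

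*Proof Sketch of Theorem 2.* Split the support points into $r=\mathcal O(m)$ groups. Each group is blind to a subspace containing half of the weight directions, and we hide row $j$ of $Y$ in the subspace of group $j$. These subspaces depend on the network, while the target must be fixed first. The target therefore reads one weight as an address, which selects a decoding matrix from a short list. One matrix in the list works for any given network. Appendices D and E give the complete proofs.

## 5. Conclusion

With exact arithmetic and unrestricted element-wise maps, the linear barrier for set functions is a consequence of pooling into one shared vector. One attention layer lowers the latent dimension needed for universality from $\Theta(ND)$ to $\Theta(D)$. A second layer makes the network independent of the set size, and no fixed latent dimension can replace that layer. Appendix F lists what these results leave open.

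## References

Alberti, S., Dern, N., Thesing, L., and Kutyniok, G. Sumformer: Universal approximation for efficient transformers. arXiv:2307.02301, 2023.

Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58, 1999.

Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Babai, L., Nisan, N., and Szegedy, M. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 45, 1992.

Diaconis, P. and Shahshahani, M. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*, 5, 1984.

Furuya, T., de Hoop, M. V., and Peyré, G. Transformers are universal in-context learners. arXiv:2408.01367, 2024.

Furuya, T., de Hoop, M. V., and Peyré, G. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.

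Jiao, Y., Lai, Y., Wang, Y., and Yan, B. Transformers can overcome the curse of dimensionality: A theoretical study from an approximation perspective. arXiv preprint, 2025.

Kahane, J.-P. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory*, 13, 1975.

Kajitsuka, T. and Sato, I. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.

Kolmogorov, A. N. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

Kozachinskiy, A. Lower bounds on transformers with infinite precision. arXiv preprint, 2024.

McShane, E. J. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

Özaydin, M. Equivariant maps for the symmetric group. Preprint, 1987.

Sanford, C., Hsu, D., and Telgarsky, M. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

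Sternfeld, Y. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.*, 50, 1985.

Syed, A., Nambiar, A., and Siegel, J. W. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

Volovikov, A. Yu. On a topological generalization of the Tverberg theorem. *Math. Notes*, 59, 1996.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A., and Posner, I. Universal approximation of functions on sets. *JMLR*, 23, 2022.

Weiss, G., Goldberg, Y., and Yahav, E. Thinking like transformers. *ICML*, 2021.

Yun, C., Bhojanapalli, S., Rawat, A. S., Reddi, S. J., and Kumar, S. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

Zaheer, M., Kottur, S., Ravanbakhsh, S., Poczos, B., Salakhutdinov, R., and Smola, A. Deep sets. *NeurIPS*, 2017.

Zhou, M., Liang, E., and Chen, M. $\mathcal O(\log N)$ latent dimension suffices for universal approximation of permutation-invariant function. *ICML*, 2026.

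# Appendices

## A. Proof of Lemma 4.1

We find projections such that every finite signed measure $\nu$ on $\mathcal K$ satisfies, in total variation norm,
$$
\sum_{j=1}^J\|(\pi_j)_\#\nu\|\ge(J-2D)\|\nu\|.\tag{3}
$$

**Step 1: Open dense sets.** Let $f\in C(\mathcal K)$ with $\|f\|_\infty\le1$, and let $\eta>0$. Let $U(f,\eta)$ be the set of tuples in $C(\mathcal K,[0,1])^J$ for which there are continuous $g_j:[0,1]\to[-1,1]$ with
$$
\Big\|Jf-\sum_jg_j\circ\pi_j\Big\|_\infty<2D+\eta.
$$
This set is open, since the $g_j$ are uniformly continuous.

To prove density, fix a tuple and a small $\alpha>0$. Call the open intervals $\big(\alpha(k+\frac{j-1}J),\alpha(k+\frac jJ)\big)$, $k\in\mathbb Z$, the $j$-gaps. The points of $\mathcal K$ with no coordinate in a $j$-gap form finitely many disjoint closed boxes of side at most $\alpha$. Gaps with different indices are disjoint, so each point lies in a $j$-box for all but at most $D$ indices $j$.

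Perturb $\pi_j$ so that it takes distinct constant values on the $j$-boxes. By uniform continuity and Tietze's theorem, the perturbation can be made to tend to zero with $\alpha$. Let $g_j$ send the value on each box to the value of $f$ at a point of that box. The exceptional indices contribute an error of at most $2D$. The others contribute less than $\eta$ when $\alpha$ is small.

**Step 2: Duality.** By Baire's theorem, some tuple lies in $U(f,\eta)$ for all rational $\eta>0$ and all $f$ in a countable dense subset of the unit ball. For these $f$ and $\eta$,
$$
J\int f\,d\nu\le\sum_j\|(\pi_j)_\#\nu\|+(2D+\eta)\|\nu\|.
$$
Taking the supremum over $f$ and letting $\eta\to0$ gives (3).

**Step 3: The two properties.** If $2D+1$ pushforwards of $\nu=\mu-\mu'$ vanish, the left side of (3) is at most $(J-2D-1)\|\nu\|$. Hence $\nu=0$, which proves (a).

For (b), take $\nu=\sum_{x\in X}\pm\delta_x$ with independent uniform signs. A sum of $k\ge2$ such signs has expected absolute value at most $k/2$. This is an equality for $k=2,3$, and it follows from the bound $\sqrt k$ for $k\ge4$. If there are $c$ collisions, the expectation of (3) gives $J|X|-c/2\ge(J-2D)|X|$. □

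## B. Proof of Lemma 4.2

After rescaling the features and reducing $\eta$, we may assume that $s,v,t\in[0,1]$ and $\eta<1$. Let $\lambda$ be the joint law of $(s,v)$ under $\mu$. We work on the compact space of all pairs $(\lambda,t)$, and write $\xi=s-t$.

**Step 1: The heads.** Put $\zeta=\eta/2$ and $\tau=\zeta^4/6$. Define $w^-=\exp(-e^{\beta\xi})$ and $w^+=\exp(-e^{-\beta\xi})$. Choose $\beta$ so large that, for $|\xi|\le1$,
$$
|\xi|\,|w^--\mathbf 1_{\xi<0}|\le\tau,\qquad|\xi|\,|w^+-\mathbf 1_{\xi>0}|\le\tau.\tag{4}
$$
Both scores are products of a function of $t$ and a function of $s$. The seven heads return the $w^-$-weighted means of $s,s^2,v$, the $w^+$-weighted means of $s,s^2$, and the unweighted means of $s,s^2$. Let $o(\lambda,t)$ list these numbers together with $t$.

Choose a continuous $\chi$ with $\mathbf 1_{\xi\le-\eta}\le\chi(\xi)\le\mathbf 1_{\xi\le-\zeta}$, and set
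$$
\underline P(\lambda,t)=\int\chi(\xi)\,v\,d\lambda,\qquad\overline P(\lambda,t)=\int w^-v\,d\lambda.
$$

**Step 2: The outputs determine enough.** We claim that
$$
o(\lambda,t)=o(\lambda',t)\quad\Longrightarrow\quad\underline P(\lambda,t)<\overline P(\lambda',t)+\eta.\tag{5}
$$
This is immediate if $\lambda(\xi\le-\zeta)<\eta$, so assume otherwise. Put $A^\pm=\int\xi w^\pm d\lambda$ and $B^\pm=\int\xi^2w^\pm d\lambda$, and use primes for $\lambda'$. By (4),
$$
A^-\le-\zeta\eta+\tau\le-\zeta^2,\qquad B^-\ge\zeta^2\eta-\tau\ge\zeta^3,\qquad A'^+\ge-\tau.
$$
Let $\theta^\pm=\int w^\pm d\lambda'\big/\int w^\pm d\lambda$. Equality of the weighted means gives $A'^\pm=\theta^\pm A^\pm$, $B'^\pm=\theta^\pm B^\pm$ and $\overline P'=\theta^-\overline P$. Equality of the unweighted means and (4) give
$$
|A'^-+A'^+-A^--A^+|\le4\tau,\qquad|B'^-+B'^+-B^--B^+|\le4\tau.
$$

Suppose that $\theta^-\le1-\zeta$. The second inequality gives $B'^+-B^+\ge\zeta^4-4\tau>0$, so $\theta^+>1$. The first gives $A'^+-A^+\le-\zeta^3+4\tau<-\tau$. However, $A'^+-A^+=(1-1/\theta^+)A'^+\ge-\tau$, a contradiction.

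Hence $\theta^->1-\zeta$, and so $\overline P'\ge\overline P-\zeta$. Also $\overline P\ge\underline P-\tau/\zeta$ by (4). Since $\zeta+\tau/\zeta<\eta$, this proves (5).

**Step 3: A continuous decoder.** By (5), the distance $\|o(\lambda,t)-o(\lambda',t')\|$ is positive on the compact set where $\underline P(\lambda,t)\ge\overline P(\lambda',t')+\eta$. There is thus a constant $C'$ such that, everywhere,
$$
\underline P(\lambda,t)\le\overline P(\lambda',t')+\eta+C'\|o(\lambda,t)-o(\lambda',t')\|.
$$
Following McShane (1934), define the Lipschitz function
$$
P(o)=\min_{\lambda',t'}\big\{\overline P(\lambda',t')+C'\|o-o(\lambda',t')\|\big\}.
$$
Then $\underline P-\eta\le P(o(\lambda,t))\le\overline P$. Finally, $\underline P\ge\int_{\xi\le-\eta}v\,d\lambda$, and (4) gives $\overline P\le\int_{\xi\le\eta}v\,d\lambda+\eta$. □

## C. Proof of Lemma 4.3

Write $s$ for the feature $s(y)$, $t$ for $t(x)$, and $\sigma=s_\#(u\mu)$. Define
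$$
c^{\rm even}=c_k\min\{1,9(1-s)\},\qquad c^{\rm odd}=c_{k'}\min\{1,9s\},
$$
where $k$ and $k'$ are the even and odd integers nearest to $y$. Each cutoff vanishes where its integer is ambiguous, so both features are continuous. For $t\in[\frac19,\frac89]$,
$$
\int c_{R_t(y)}\,d\mu=\int_{s\le t}c^{\rm even}\,d\mu+\int_{s>t}c^{\rm odd}\,d\mu.
$$

We apply Lemma 4.2 four times, with tolerance $\eta=\gamma/8\le\frac1{72}$. Two applications estimate the integrals on the right, the second with $1-s$ and $1-t$ in place of $s$ and $t$. Let $a$ be their sum. The other two use the value $u$ and the thresholds $t\pm\gamma/2$. Their difference $d$ satisfies
$$
\sigma\big([t-\tfrac\gamma4,t+\tfrac\gamma4]\big)-2\eta\ \le\ d\ \le\ \sigma\big((t-\gamma,t+\gamma)\big)+2\eta.
$$
Both intervals lie in $(0,1)$. Put $\omega=(\frac14-d)_+$.

If $\operatorname{dist}(t,T)\ge\gamma$, then $d\le2\eta$, which proves (i). If $\omega>0$, the closed interval has $\sigma$-mass less than $\frac12$, and hence mass zero. Then $u$, $c^{\rm even}$ and $c^{\rm odd}$ vanish $\mu$-almost everywhere on $\{|s-t|\le\gamma/4\}$. Each of the two estimates therefore has error at most $\eta$, which proves (ii). □

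## D. Proof of Lemma 4.5

We use the following Borsuk–Ulam theorem (Özaydin, 1987; Volovikov, 1996).

> Let $V\cong\mathbb Z_2^k$ act freely on a finite $(d-1)$-connected complex. Let $W$ be a real representation of $V$ of dimension $d$ with no nonzero fixed vector. Then every continuous equivariant map from the complex to $W$ has a zero.

The group $\{\pm1\}^r$ acts on matrices by changing the signs of rows. Let $V$ be the subgroup of sign vectors with product $1$. Let $\mathcal Y$ consist of the matrices whose $i$-th column is $t_i^{1/r}\sigma^{(i)}$, where $\sigma^{(i)}\in V$, $t_i\ge0$ and $\sum_it_i=1$. Then $\mathrm{GIP}=1$ on $\mathcal Y$. The space $\mathcal Y$ is the join of $n$ copies of $V$, so it is $(n-2)$-connected, and $V$ acts freely on it.

For $A\subseteq[r]$, put $\sigma_A=\prod_{j\in A}\sigma_j$ and
$$
\widehat T_A(Y)=\sum_{\sigma\in\{\pm1\}^r}\sigma_A\,T(\sigma Y).
$$
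Then $\widehat T_A(\sigma Y)=\sigma_A\widehat T_A(Y)$. If $A$ is nonempty and proper, the character $\sigma_A$ is nontrivial on $V$, as we see by changing one sign inside $A$ and one outside. The maps $\widehat T_A$ for these $A$ form an equivariant map into a representation with no nonzero fixed vector. Its dimension is $m(2^r-2)\le n-2$. They therefore have a common zero $Y^+\in\mathcal Y$.

The coefficient $\widehat T_{[r]}$ vanishes identically, because $T_j(\sigma Y)$ does not depend on $\sigma_j$. By Fourier inversion, $T(\sigma Y^+)$ is constant in $\sigma$. Changing the sign of one row of $Y^+$ gives $Y^-$. □

## E. Proof of Theorem 2

For each $m\ge1$, set
$$
r=12m,\qquad n=m2^r,\qquad k=rn,\qquad M=32rk^2.
$$
All four numbers are $2^{\mathcal O(m)}$. We identify $\mathbb R^k$ with $\mathbb R^{r\times n}$.

**Step 1: A short list of matrices.** There are matrices $\Theta_1,\dots,\Theta_Q\in\{\pm1\}^{k\times M}$, with $Q\le(2kM)^4$, such that the entries of a uniformly chosen one are uniform and four-wise independent. To construct them, label the entries by distinct elements of a field of characteristic two and size at most $2kM$. Then take one bit of the values of a random polynomial of degree at most three.

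Let $\Pi$ be an orthogonal projection of $\mathbb R^M$ of rank $d$. As in Alon et al. (1999), four-wise independence determines the second moments of the entries of $\Theta\Pi\Theta^\top-dI$. They equal $\sum_{a,b}\Pi_{ab}^2=d$ off the diagonal, and $2\sum_{a\ne b}\Pi_{ab}^2\le2d$ on it.

Now let $U_1,\dots,U_r\subseteq\mathbb R^M$ have dimensions $d_j\ge M/2$ and projections $\Pi_j$. Then
$$
\mathbb E\sum_{j=1}^r\|\Theta\Pi_j\Theta^\top-d_jI\|_F^2\le2rk^2M=M^2/16.
$$
So there is an index $q$ with $\Theta_q\Pi_j\Theta_q^\top\succeq\frac M4I$ for all $j$. The maps $E_j=\Pi_j\Theta_q^\top(\Theta_q\Pi_j\Theta_q^\top)^{-1}$ satisfy
$$
E_j:\mathbb R^k\to U_j,\qquad\Theta_qE_j=I,\qquad\|E_j\|\le2/\sqrt M.\tag{6}
$$

**Step 2: The target.** Place $M+2$ equally spaced points, including the endpoints, on the segment $[4^{-m},2\cdot4^{-m}]$ of the first coordinate axis. Identify measures on these points with their weight vectors. For $q\in[Q]$ and $u\in\mathbb R^M$ with $\sum_au_a=0$ and $\|u\|_\infty\le\frac1{2M}$, define the probability vector
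$$
p(q,u)=\Big(\frac1{2M}+u_1,\ \dots,\ \frac1{2M}+u_M,\ \frac q{2Q},\ \frac12-\frac q{2Q}\Big).
$$
Let $\mathcal E_m^\pm$ consist of those $p(q,u)$ for which $Y=M\Theta_qu$ lies in $[-1,1]^{r\times n}$ and $\mathrm{GIP}(Y)=\pm1$. Step 4 shows that these sets are nonempty. Define the 1-Lipschitz function
$$
F(\mu)=\operatorname{dist}_{W_1}\Big(\mu,\ \bigcup_{m\ge1}\mathcal E_m^-\Big).
$$

Let $p\in\mathcal E_m^+$ and $p'\in\mathcal E_m^-$. If their addresses $q$ differ, then $\|p-p'\|_1\ge1/Q$. If the addresses agree, then
$$
2=|\mathrm{GIP}(Y)-\mathrm{GIP}(Y')|\le k\|Y-Y'\|_\infty\le kM\|p-p'\|_1.
$$
In both cases $\|p-p'\|_1\ge(2kM)^{-4}$. The points are spaced $4^{-m}/(M+1)$ apart, so
$$
W_1(p,p')\ge\Delta_m:=\frac{4^{-m}}{2(M+1)(2kM)^4}=2^{-\mathcal O(m)}.
$$
The segments for the other values of $m$ are at distance at least $4^{-m}/2\ge\Delta_m$. Hence $F=0$ on $\mathcal E_m^-$, and $F\ge\Delta_m$ on $\mathcal E_m^+$.

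**Step 3: Blind subspaces.** Fix a pairwise network of dimension $m$. On the $M+2$ points, its pooled vector is
$$
S(p)=\sum_{a=1}^{M+2}p_a\,\psi\Big(x_a,\sum_bp_b\,\kappa(x_a,x_b)\Big).
$$
The $a$-th term depends on $p$ only through $m+1$ linear forms. Split the terms into $r$ groups of size at most $2M/r$. Let $U_j\subseteq\mathbb R^M$ consist of the zero-sum vectors $u$ such that $(u,0,0)$ is annihilated by all forms of group $j$. Its codimension is at most
$$
1+(m+1)\frac{2M}r\le1+\frac M3\le\frac M2.
$$
These subspaces do not depend on the address. Choose $q$ and $E_1,\dots,E_r$ as in (6).

**Step 4: The collision.** For $Y\in[-1,1]^{r\times n}$, let $Y^{(j)}$ be $Y$ with all rows except row $j$ set to zero. Put
$$
u(Y)=\frac1M\sum_{j=1}^rE_jY^{(j)}.
$$
This vector has sum zero and satisfies $M\Theta_qu(Y)=Y$. Moreover, $\|u(Y)\|_2\le2r\sqrt n/M^{3/2}\le\frac1{2M}$. Thus $T(Y)=S(p(q,u(Y)))$ is well defined and continuous.

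Changing row $j$ changes $u(Y)$ by a vector of $U_j$, which leaves the terms of group $j$ unchanged. Lemma 4.5 therefore gives $p^\pm\in\mathcal E_m^\pm$ with $S(p^+)=S(p^-)$. The network has the same output on these two measures, so it errs by at least $\Delta_m/2$ on one of them. □

## F. Limitations and Future Work

**Limitations.** Theorem 1 bounds the latent dimension, the number of heads and the depth. It does not bound the size of the element-wise MLPs or the magnitude of the weights, both of which are very large in the construction. It makes no claim about finite precision or training, and its absolute constant is large. Attention also costs $\mathcal O(N^2)$ operations, against $\mathcal O(N)$ for pooling.

**Future Work.**

*(i) The one-layer rate.* For Wasserstein-Lipschitz targets on all sizes, the optimal one-layer latent dimension lies between $\Omega(\log(1/\varepsilon))$ and the value $\mathcal O_D(\varepsilon^{-D})$ given by a smoothed histogram. We have not closed this gap.

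*(ii) Equivariant outputs.* Our construction needs only one element to succeed. We do not determine the least number of layers at bounded width when every element must produce its own output.
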